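# A short proof of well-posedness for diffusion on a manifold transported by a Lipschitz field

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal that diffuses on the boundary of a growing organism can be described by a probability measure on a moving manifold. Rossi, Pouradier Duteil, Yakoby and Piccoli stated that the resulting transport-diffusion equation has exactly one solution when the growth field is Lipschitz and independent of the signal. We give an elementary proof for every smooth closed initial manifold and every initial probability measure.

When the manifold stays $C^2$ with continuously varying curvature, we obtain existence from the Hahn–Banach theorem and uniqueness among all measure solutions from one explicit Gaussian test function. A general Lipschitz field can create corners, and the diffusion term must then be integrated by parts. In that case the same Gaussian and standard energy estimates give a unique solution with finite energy at positive times. For $C^2$ fields, we also recover the Lie bracket of diffusion and transport.

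## INTRODUCTION

During development, signaling molecules spread over tissues whose shape is changing. Developmental Partial Differential Equations [16] model this process by a diffusion on a time-evolving manifold. A formulation in terms of measures was given by Rossi, Pouradier Duteil, Yakoby and Piccoli [17]. Their Theorem 5 asserts existence and uniqueness for a Lipschitz growth field that does not depend on the signal. They then compute a Lie bracket between growth and diffusion.

The existence proof in [17] builds a splitting scheme and estimates it in Wasserstein distance, using the evolution variational inequality of [7]. It extracts a limit by compactness and refers to [15] to identify it. Uniqueness is deduced from the theory of the fundamental solution for time-dependent metrics [10]. These tools need more regularity than a Lipschitz field provides. For instance, the field $(0,|x_1|)$ instantly gives the unit circle two corners.

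Other approaches are available. The variational theory of [1], [6] treats square-integrable or smoother data on regularly evolving surfaces. Measure data and rough coefficients are usually handled through Harnack inequalities and Hölder continuous heat kernels: see [2] for Euclidean space, [3] for fixed rough metrics, and [12] for time-dependent spaces with Lipschitz logarithmic densities.

In this paper we prove the theorem without quoting any existence, uniqueness or regularity result for parabolic equations. The main observation is that a Euclidean Gaussian whose center follows the flow solves the backward equation on a regular moving manifold *up to a bounded error*. Gronwall's lemma then gives uniqueness, and no fundamental solution has to be built. When corners appear, we use the Gaussian only for small times, at which the metric is within $O(t)$ of the smooth initial one. This replaces the De Giorgi–Nash–Moser continuity theorem.

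The ingredients have a history. An approximate kernel is the first step of Levi's parametrix method, and uniqueness by duality goes back to Holmgren. Our Gaussian computation is the one behind Huisken's monotonicity formula [11]. Ambient Gaussians were used to approximate heat flows on fixed submanifolds in [18] and on moving ones in [13]. Producing measures from a maximum principle by convex duality is familiar in stochastic control [8]. The energy estimates use devices of Friedrichs [9], Nash [14] and Boccardo–Gallouët [5].

Section I describes the model and states the theorem. Section II proves it for regular evolutions, and by itself replaces the proof in [17]. Section III treats arbitrary Lipschitz fields. Section IV computes the Lie bracket.

## I. DESCRIPTION OF THE MODEL

In this section, we fix the meaning of the equation and state the result.

Let $\mathcal M\subset\mathbb R^d$ be a smooth compact submanifold without boundary, of dimension $m\ge1$. Let $v$ be a Lipschitz vector field on $\mathbb R^d$ with flow $\phi^t$, and fix $T>0$. As in [17, Sec. II-A], the shape at time $t$ is $\mathcal M_t=\phi^t(\mathcal M)$. We denote its $m$-dimensional volume by $\mathrm{vol}_t$ and define the compact set
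$$\Gamma=\{(t,x):0\le t\le T,\ x\in\mathcal M_t\}.$$

The signal is a weakly continuous curve $(\mu_t)_{t\in[0,T]}$ of probability measures, with $\mu_t$ carried by $\mathcal M_t$ and $\mu_0$ prescribed. It evolves by
$$\partial_t\mu_t+\nabla\cdot(v\mu_t)=\Delta_t\mu_t,\tag{1}$$
where $\Delta_t$ is the Laplace–Beltrami operator of $\mathcal M_t$. This means that, for $f\in C^\infty(\mathbb R^d)$ and $0<r<t\le T$,
$$\int f\,d\mu_t-\int f\,d\mu_r=\int_r^t\!\!\int(v\cdot\nabla f+\Delta_sf)\,d\mu_s\,ds.\tag{2}$$

Unless stated otherwise, positive constants $c,C$ depend only on $\mathcal M$, $v$ and $T$. Gronwall's lemma gives, for $s,t\in[0,T]$,
$$\mathrm{Lip}(\phi^{\pm t})\le C,\qquad \mathrm{Lip}(\phi^t-\phi^s)\le C|t-s|.\tag{3}$$

### A. Meaning of the diffusion term

We call the evolution **regular** if each $\mathcal M_t$ is $C^2$, and the orthogonal projection $P_t(x)$ onto $T_x\mathcal M_t$ and its tangential derivative are continuous on $\Gamma$. This holds if $v$ is $C^2$, and also if $v$ is only Lipschitz but tangent to $\mathcal M$. For a regular evolution,
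$$\Delta_tf=\mathrm{Tr}(P_tD^2f)+H_t\cdot\nabla f,\tag{4}$$
where the mean curvature vector $H_t$ is normal to $\mathcal M_t$ and continuous on $\Gamma$. So (2) makes sense for arbitrary measures.

At a corner, $\Delta_tf$ is not a function, and one has to integrate by parts. Write $\nabla_0$, $\mathrm{div}_0$ and $\int_{\mathcal M}$ for the gradient, divergence and volume integral on $\mathcal M$. By Rademacher's theorem, $\phi^t|_{\mathcal M}$ has a differential $D\phi^t$ almost everywhere on $\mathcal M$. Set
$$g_t=(D\phi^t)^{\mathsf T}D\phi^t,\qquad\rho_t=\sqrt{\det g_t},\qquad A_t=\rho_tg_t^{-1}.$$
By (3), $\rho$ and $A$ are Lipschitz in time, uniformly on $\mathcal M$, and
$$c\le\rho\le C,\qquad c\,\mathrm{Id}\le A\le C\,\mathrm{Id},\qquad|\rho_t-1|+|A_t-\mathrm{Id}|\le Ct.\tag{5}$$
If $\mu_t=(u_t\circ\phi^{-t})\,\mathrm{vol}_t$ with $u_t\in H^1(\mathcal M)$, we read the diffusion term as
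$$\int\Delta_tf\,d\mu_t=-\int_{\mathcal M}A_t\nabla_0u_t\cdot\nabla_0(f\circ\phi^t).\tag{6}$$
For a regular evolution, this is Green's formula on $\mathcal M_t$.

**Definition 1.** For a regular evolution, a *measure solution* is any signal satisfying (2). For an arbitrary evolution, a *finite-energy solution* is a signal such that:

- $\mu_t=(u_t\circ\phi^{-t})\,\mathrm{vol}_t$ for almost every $t$, with $u\in L^2(r,T;H^1(\mathcal M))$ for all $r>0$;
- (2) holds with the convention (6).

Neither notion places any restriction on $\mu_0$.

### B. Statement of the result

**Theorem 2.** *Let $v$ be Lipschitz and independent of the signal. Let $\mu_0$ be any probability measure on the smooth closed manifold $\mathcal M$.*

*(i) If the evolution is regular, (1) has exactly one measure solution.*

*(ii) In all cases, (1) has exactly one finite-energy solution.*

In the regular case the two solutions coincide, since by Green's formula a finite-energy solution is a measure solution.

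## II. REGULAR EVOLUTIONS

In this section, we prove part (i). Put $\mathcal L=\partial_t+v\cdot\nabla+\Delta_t$. Summing (2) over finer and finer partitions of $[0,t]$ shows that a measure solution satisfies
$$\int F_t\,d\mu_t-\int F_0\,d\mu_0=\int_0^t\!\!\int\mathcal LF\,d\mu_s\,ds\tag{7}$$
whenever $F$, $\partial_tF$, $\nabla F$ and $D^2F$ are continuous.

### A. Existence of a measure solution

Let $F\in C^\infty([0,T]\times\mathbb R^d)$ with $F_T=0$. We claim that
$$F_0\le T\max_\Gamma(-\mathcal LF)\quad\text{on }\mathcal M.$$
Take $a>\max_\Gamma(-\mathcal LF)$ and set $G=F-a(T-t)$, so that $\mathcal LG>0$ on $\Gamma$. At a maximum point of $G|_\Gamma$ with $t<T$ we would have $\Delta_tG\le0$. We would also have $\partial_tG+v\cdot\nabla G\le0$, because trajectories of $v$ stay in $\Gamma$. So the maximum is attained at $t=T$ and equals $0$. This gives $F_0\le aT$ and proves the claim.

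By the claim applied to $\pm F$, the linear functional
$$-\mathcal LF|_\Gamma\longmapsto\int F_0\,d\mu_0$$
is well defined on a subspace of $C(\Gamma)$. It is dominated by the sublinear functional $\psi\mapsto T\max_\Gamma\psi$. The Hahn–Banach theorem extends it to $C(\Gamma)$ with the same bound. The extension is nonpositive on nonpositive functions, so it is a positive measure $\lambda$ on $\Gamma$, and
$$\int_\Gamma\mathcal LF\,d\lambda=-\int F_0\,d\mu_0.$$

Taking $F=\chi(t)$ shows that the time marginal of $\lambda$ is Lebesgue measure. Hence $\lambda=\mu_t\,dt$ for probability measures $\mu_t$ on $\mathcal M_t$. Taking $F=\chi(t)f(x)$ gives
$$\int f\,d\mu_t=\int f\,d\mu_0+\int_0^t\!\!\int\mathcal Lf\,d\mu_s\,ds\quad\text{for a.e. }t.$$
One null set serves for all monomials $f$, and the right-hand sides are continuous on $[0,T]$. Thus $\mu_t$ agrees almost everywhere with a weakly continuous curve starting at $\mu_0$. This curve is carried by $\mathcal M_t$ because $\Gamma$ is closed, and it satisfies (2). ∎

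### B. Uniqueness of the measure solution

We use the Gaussian on $\mathbb R^d$ with the normalization of $\mathbb R^m$:
$$K_\sigma(z)=(4\pi\sigma)^{-m/2}e^{-|z|^2/4\sigma},\qquad\sigma>0.$$

**Lemma 3.** *Let the evolution be regular, $s,t\in[0,T]$ and $x\in\mathcal M_s$. Then*
$$\int_{\mathcal M_t}K_\sigma\big(x-\phi^{s-t}(y)\big)\,d\mathrm{vol}_t(y)\le C.\tag{8}$$
*Moreover, for $y\in\mathcal M_s$ and $z=x-y$, with $\Delta_s$ acting on $x$,*
$$|(\Delta_s-\partial_\sigma)K_\sigma(z)|+|z|\,|\nabla K_\sigma(z)|\le CK_{2\sigma}(z).\tag{9}$$

*Proof.* A ball of radius $R$ meets $\mathcal M$ in volume at most $CR^m$. By (3), the set of $y\in\mathcal M_t$ with $|x-\phi^{s-t}(y)|\le R$ obeys the same bound. Integrating over the level sets of $K_\sigma$ gives (8).

Let $z^\perp=z-P_s(x)z$. We first check that $|z^\perp|\le C|z|^2$, which needs proof only for small $|z|$. By (3), $y$ is then joined to $x$ by a Lipschitz path $\gamma$ in $\mathcal M_s$ of length at most $C|z|$. Along this path $|P_s(\gamma)-P_s(x)|\le C|z|$. The bound follows from $z^\perp=\int(P_s(\gamma)-P_s(x))\dot\gamma$.

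Now $\nabla K_\sigma=-\frac z{2\sigma}K_\sigma$, and (4) gives
$$(\Delta_s-\partial_\sigma)K_\sigma=-\Big(\frac{|z^\perp|^2}{4\sigma^2}+\frac{H_s\cdot z^\perp}{2\sigma}\Big)K_\sigma.$$
With $q=|z|^2/\sigma$, the left-hand side of (9) is therefore at most $C(q+q^2)K_\sigma\le CK_{2\sigma}$. ∎

Let $\omega_t$ be the difference of two measure solutions with the same initial datum. Fix $t$, $\varepsilon>0$ and $h\in C(\mathcal M_t)$ with $|h|\le1$. For $0\le s\le t$, define
$$F_s(x)=\int_{\mathcal M_t}K_{\varepsilon+t-s}\big(x-\phi^{s-t}(y)\big)\,h(y)\,d\mathrm{vol}_t(y).$$
Write $\sigma=\varepsilon+t-s$ and $y_s=\phi^{s-t}(y)\in\mathcal M_s$. Applying $\mathcal L$ to the kernel gives
$$(\Delta_s-\partial_\sigma)K_\sigma+\big(v(x)-v(y_s)\big)\cdot\nabla K_\sigma.$$
Since $v$ is Lipschitz, Lemma 3 yields $|\mathcal LF|\le C$ on $\mathcal M_s$, uniformly in $\varepsilon$ and $h$. By (7),
$$\Big|\int F_t\,d\omega_t\Big|\le C\int_0^t\|\omega_s\|_{TV}\,ds.$$
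The total variation $\|\omega_s\|_{TV}$ is bounded by $2$ and lower semicontinuous in $s$, so the integral makes sense.

As $\varepsilon\to0$, the function $F_t$ stays bounded on $\mathcal M_t$ by (8). It also tends to $h$ at each $x\in\mathcal M_t$, as one sees by writing $\mathcal M_t$ near $x$ as a graph over $T_x\mathcal M_t$ and rescaling by $\sqrt\varepsilon$. Passing to the limit and taking the supremum over $h$, we get
$$\|\omega_t\|_{TV}\le C\int_0^t\|\omega_s\|_{TV}\,ds.$$
Gronwall's lemma gives $\omega=0$. ∎

## III. LIPSCHITZ EVOLUTIONS

In this section, we prove part (ii). We write $\|\cdot\|_p$ for the norm of $L^p(\mathcal M)$.

### A. Reduction to the initial manifold and energy estimates

Put $\nu_t=\phi^{-t}\#\mu_t$, so that $\nu_t=\rho_tu_t\,\mathrm{vol}_0$ for almost every $t$. Under the convention (6), equation (2) is equivalent to
$$\int f_t\,d\nu_t-\int f_r\,d\nu_r=\int_r^t\!\!\int_{\mathcal M}\big(\rho u\,\partial_sf-A\nabla_0u\cdot\nabla_0f\big)\tag{10}$$
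for all Lipschitz $f$ on $[r,t]\times\mathcal M$.

Indeed, (10) contains (2). Conversely, (2) extends to smooth time-dependent $F$ by the product rule and density, and this is (10) for $f_s=F_s\circ\phi^s$. For a general $f$, extend $f_s\circ\phi^{-s}$ to a Lipschitz function on $\mathbb R^{1+d}$ and mollify it. The resulting test functions on $[r,t]\times\mathcal M$ are equi-Lipschitz and tend uniformly to $f$. Their derivatives thus converge weakly-$*$ in $L^\infty$, and (10) passes to the limit. By the same kind of approximation, it suffices to check (10) for smooth $f$ independent of time.

In particular, $u$ is a distributional solution of
$$\partial_t(\rho u)=\mathrm{div}_0(A\nabla_0u).\tag{11}$$

**Lemma 4.** *Let $w\in L^2(a,b;H^1(\mathcal M))$ solve (11), and let $\beta\in C^2(\mathbb R)$ have bounded second derivative. Then, in distributions on $(a,b)$,*
$$\frac d{dt}\int_{\mathcal M}\rho\beta(w)+\int_{\mathcal M}\beta''(w)A\nabla_0w\cdot\nabla_0w=\int_{\mathcal M}\dot\rho\,\big(\beta(w)-w\beta'(w)\big).\tag{12}$$
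*Moreover, $\int_{\mathcal M}\rho|w|$ is nonincreasing outside a null set of times.*

*Proof.* Let the superscript $\delta$ denote convolution in time with a mollifier $\eta_\delta$. Then
$$\rho\,\partial_tw^\delta=\mathrm{div}_0(A\nabla_0w)^\delta+R_\delta w,$$
where
$$R_\delta w=\rho\,\partial_tw^\delta-\partial_t(\rho w)^\delta=\int\eta_\delta'(t-s)(\rho_t-\rho_s)\,w_s\,ds.$$
Since $|\rho_t-\rho_s|\le C|t-s|$, the operators $R_\delta$ are uniformly bounded on $L^2$. For smooth $w$ we have $R_\delta w\to-\dot\rho w$ in $L^2_{\rm loc}$, so the same holds for all $w\in L^2$. Testing with $\beta'(w^\delta)$ and letting $\delta\to0$ gives (12).

For the last assertion, take $\beta(w)=\sqrt{w^2+\kappa^2}$. It is convex and satisfies $0\le\beta-w\beta'\le\kappa$. Now let $\kappa\to0$. ∎

The proof uses only that $\rho$ is bounded and Lipschitz in time, and that $A$ is bounded and nonnegative.

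We also need Nash's form of the Sobolev inequality,
$$\|u\|_2^{2+4/m}\le C\|u\|_{H^1}^2\|u\|_1^{4/m},\qquad u\in H^1(\mathcal M).$$
It follows from the Euclidean inequality [14] by a partition of unity.

**Lemma 5.** *Let $u\ge0$ solve (11) on $(0,T)$, with $\int_{\mathcal M}\rho u=1$ and $u\in L^2(r,T;H^1)$ for all $r>0$. Then, for $0<t\le T$,*
$$\int_t^T\|u_s\|_{H^1}^2\,ds\le Ct^{-m/2},\qquad\int_0^t\|\nabla_0u_s\|_1\,ds\le Ct^{1/4}.\tag{13}$$

*Proof.* Let $E=\int_{\mathcal M}\rho u^2$. By (12) and (5), $E'+c\|u\|_{H^1}^2\le CE$. Nash's inequality gives $E'\le CE-cE^{1+2/m}$, so the derivative of $(e^{-Ct}E)^{-2/m}$ is bounded below by a positive constant. Hence $E(t)\le Ct^{-m/2}$, and the first bound follows by integration.

Next take $\beta(0)=\beta'(0)=0$ and $\beta''(u)=(1+|u|)^{-1-1/m}$. Then $|\beta'|\le m$ and $0\le\beta(u)\le m|u|$. Since the mass is $1$, (12) gives
$$\int_0^T\!\!\int_{\mathcal M}\frac{|\nabla_0u|^2}{(1+u)^{1+1/m}}\le C.$$
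By Hölder's inequality,
$$\int_{\mathcal M}(1+u_s)^{1+1/m}\le\|1+u_s\|_1^{1-1/m}\,\|1+u_s\|_2^{2/m}\le Cs^{-1/2}.$$
The Cauchy–Schwarz inequality on $(0,t)\times\mathcal M$ gives the second bound. ∎

### B. Existence of a finite-energy solution

First let $\mu_0$ have a smooth density $u_0$. Choose increasing finite-dimensional spaces $V_n\subset C^\infty(\mathcal M)$ that contain $u_0$ and whose union is dense in $H^1$. Let $u^n_t\in V_n$ solve the linear ordinary differential equation
$$\frac d{dt}\int_{\mathcal M}\rho u^nf=-\int_{\mathcal M}A\nabla_0u^n\cdot\nabla_0f\quad(f\in V_n),\qquad u^n_0=u_0.$$
Testing with $u^n$ gives (12) with $\beta(u)=u^2$, so $(u^n)$ is bounded in $L^2(0,T;H^1)$. A weak limit $u$ satisfies, for smooth $f$ and almost every $t$,
$$\int_{\mathcal M}\rho_tu_tf=\int f\,d\mu_0-\int_0^t\!\!\int_{\mathcal M}A\nabla_0u\cdot\nabla_0f.\tag{14}$$

For $t<0$, set $u=u_0$, $\rho=1$ and $A=0$. Then (11) holds on $(-1,T)$. Lemma 4 and (14) with $f=1$ give
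$$\int_{\mathcal M}\rho|u|\le1=\int_{\mathcal M}\rho u.$$
Thus $u\ge0$, and Lemma 5 applies.

For a general $\mu_0$, take smooth probability densities converging weakly to it. By the first bound in (13), a subsequence of the corresponding solutions converges weakly in every $L^2(r,T;H^1)$. The second bound makes the contribution of $(0,r)$ to (14) uniformly small. So the limit $u\ge0$ satisfies (14).

As in Section II-A, $\rho_tu_t\,\mathrm{vol}_0$ agrees almost everywhere with a weakly continuous curve $\nu_t$ of probability measures starting at $\mu_0$. This curve satisfies (10), and $\mu_t=\phi^t\#\nu_t$ is the required solution. ∎

### C. Uniqueness of the finite-energy solution

Let $w$ be the difference of the densities $u$ of two solutions with the same initial datum. We have $\|w_s\|_1\le C$, and Lemma 5 gives $\int_0^t\|\nabla_0w_s\|_1\,ds\le Ct^{1/4}$. We may therefore let $r\to0$ in (10).

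For $h\in C(\mathcal M)$ with $|h|\le1$, put
$$h_\sigma(x)=\int_{\mathcal M}K_\sigma(x-y)h(y)\,d\mathrm{vol}_0(y).$$
Lemma 3 applies to the motionless manifold $\mathcal M$. Since also $\sqrt\sigma|\nabla K_\sigma|+\sigma|\partial_\sigma K_\sigma|\le CK_{2\sigma}$, we get
$$|h_\sigma|+|(\partial_\sigma-\Delta_0)h_\sigma|+\sqrt\sigma\,|\nabla_0h_\sigma|+\sigma|\partial_\sigma h_\sigma|\le C.\tag{15}$$

For almost every $t\le\min(1,T)$, the choice $f_s=h_{t^2+t-s}$ in (10) gives
$$\int_{\mathcal M}\rho_tw_th_{t^2}=\int_0^t\!\!\int_{\mathcal M}\Big[w(\partial_s+\Delta_0)f+(\rho-1)w\,\partial_sf-(A-\mathrm{Id})\nabla_0w\cdot\nabla_0f\Big].$$
By (5) and (15), the three terms are bounded by $Ct$, $Ct\log(1+1/t)$ and $Ct^{1/4}$, respectively. Replacing $\rho_t$ by $1$ on the left costs another $Ct$. Hence
$$\Big|\int_{\mathcal M}w_th_{t^2}\Big|\le Ct^{1/4}.$$

Since $h_\sigma\to h$ boundedly as $\sigma\to0$, we also have
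$$\int_{\mathcal M}w_t(h_{t^2}-h)=\int_0^{t^2}\!\!\int_{\mathcal M}\Big[w_t(\partial_\sigma-\Delta_0)h_\sigma-\nabla_0w_t\cdot\nabla_0h_\sigma\Big]d\sigma.$$
By (15), this is at most $Ct^2+Ct\|\nabla_0w_t\|_1$ in absolute value. Taking the supremum over $h$ yields
$$\|w_t\|_1\le Ct^{1/4}+Ct\|\nabla_0w_t\|_1.$$

Averaging over $(0,\tau)$, we obtain
$$\frac1\tau\int_0^\tau\!\!\int_{\mathcal M}\rho|w|\le C\tau^{1/4}.$$
By Lemma 4, the function $\int_{\mathcal M}\rho|w|$ is nonincreasing. Letting $\tau\to0$ shows that it vanishes almost everywhere. By weak continuity, the two solutions agree at all times. This completes the proof of Theorem 2. ∎

**Remark 6.** In [17], $\mathcal M_t$ is also described as the support of $\mu_t$. For $t>0$ this holds on each connected component that carries mass, by a logarithmic estimate in the style of Nash and Moser. Components evolve separately, so let $\mathcal M$ be connected. Let constants depend on $r>0$, and put $\ell=\log(u+\kappa)$ with $0<\kappa\le1$.

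For $t\ge r$, the unit mass and the bound on $E$ give $\mathrm{vol}_0\{c\le u_t\le C\}\ge c$. Poincaré's inequality then gives $\|\ell\|_2\le C(1+\|\nabla_0\ell\|_2)$. By (12), $Z=-\int_{\mathcal M}\rho\ell$ satisfies $Z'\le C-cZ^2$, so $Z\le C$ on $[2r,T]$, uniformly in $\kappa$. Since $\ell\le u$, this bounds $\|\ell\|_1$. Jensen's inequality now bounds the $\nu_t$-mass of each closed ball of $\mathcal M$ from below, uniformly for almost every $t\ge2r$. Weak continuity extends the bound to all $t\ge 2r$.

## IV. COMPUTATION OF THE LIE BRACKET

In this section, we recover formula (13) of [17], with the two time parameters tending to zero at arbitrary relative rates. The formula involves second derivatives of $v$, so we assume $v\in C^2$. Let $J=P_0\,Dv|_{T\mathcal M}$.

Section II uses only $C^2$ regularity of the manifold. Applied to $\mathcal M_t$ with zero field, it defines $e^{\tau\Delta_t}$ on probability measures. In this section only, we also use the classical fact that the heat equation on the fixed smooth manifold $\mathcal M$, with smooth datum $f$, has a solution $e^{\tau\Delta_0}f$ that is smooth up to $\tau=0$.

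**Proposition 7.** *Let $v$ be Lipschitz and $C^2$, let $\mu$ be a probability measure on $\mathcal M$, and let $f\in C^\infty(\mathcal M)$. Then*
$$([\Delta,v]\mu)(f):=\lim_{t,\tau\to0^+}\frac1{t\tau}\int f\,d\Big(\phi^{-t}\#e^{\tau\Delta_t}(\phi^t\#\mu)-e^{\tau\Delta_0}\mu\Big)=\int\mathcal Bf\,d\mu,$$
*where*
$$\mathcal Bf=\nabla_0f\cdot\nabla_0\mathrm{Tr}J-\mathrm{div}_0\big((J+J^{\mathsf T})\nabla_0f\big).$$

*Proof.* The pull-back of $\Delta_t$ to $\mathcal M$ is
$$\Delta_t'f=\mathrm{div}_0(g_t^{-1}\nabla_0f)+\nabla_0\log\rho_t\cdot g_t^{-1}\nabla_0f.$$
In $C^1(\mathcal M)$ we have $g_t=\mathrm{Id}+t(J+J^{\mathsf T})+o(t)$ and $\log\rho_t=t\,\mathrm{Tr}J+o(t)$. Thus $(\Delta'_t-\Delta_0)/t\to\mathcal B$ in the operator norm from $C^2$ to $C^0$. This is the classical first variation of the Laplacian [4].

Fix $t$, and set $\nu_s=\phi^{-t}\#e^{s\Delta_t}(\phi^t\#\mu)$ and $f_s=e^{(\tau-s)\Delta_0}f$. By (7), the quotient in the statement equals
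$$\frac1\tau\int_0^\tau\!\!\int\frac{\Delta_t'-\Delta_0}{t}f_s\,d\nu_s\,ds.$$
As $t,\tau\to0$, the integrand tends uniformly to $\mathcal Bf$. Moreover, (7) gives $|\int h\,d(\nu_s-\mu)|\le Cs\|h\|_{C^2}$ for smooth $h$. So $\nu_s\to\mu$ weakly, uniformly for $s\le\tau$, and the result follows. ∎

The vector $J^{\mathsf T}\nabla_0f$ is denoted $B(f,v)$ in [17]. In the example of that paper, $\mathcal M$ is the unit circle and $v=(x_1-1,2x_2)$, so $J=1+\cos^2\theta$. For uniform $\mu$, an integration by parts gives $[\Delta,v]\mu=2\cos(2\theta)\,\mu\ne0$.

## CONCLUSION

We proved existence and uniqueness for (1), for any Lipschitz field independent of the signal and any initial probability measure on a smooth closed manifold. For regular evolutions, the proof consists of a maximum principle and one Gaussian test function, and uniqueness holds among all measure solutions. For other evolutions, the equation is read through Green's formula, and uniqueness holds among finite-energy solutions.

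We did not study signal-dependent fields $v[\mu]$ or the convergence of the splitting scheme. These are the subject of Lemma 4 of [17], and neither is part of its Theorem 5 or needed in the proof above.
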